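\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\post}{\overline{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cqfd}{\hfill$\Box$}

\begin{document}
\title{\bf About the price of misspecification\\ for Bayes estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ordinary posterior distribution based on $n$ i.i.d.\ observations with distribution $P$. The model and the prior are only assumed to have dimension $d$ for the Hellinger distance. The only link between $P$ and the model is that the Kullback-Leibler divergence $K(P,P_s)$ is finite at one point $s$; it may be infinite at all the others.

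We prove a non-asymptotic risk bound with bias term $(1+\eps)(1+d/2)K(P,P_s)$ and show that the factor $1+d/2$ is exact. Bayes' rule can therefore multiply the error of the model by its dimension, already for a multinomial model with a uniform prior. The points $s$ that require a factor larger than $1+b/2$ form a set of Hausdorff dimension at most $d-b$, and this bound is sharp for integer $b$. Finally, for fixed $P$ and a compact model, the posterior converges to the Kullback-Leibler projection of $P$ as soon as the prior mass of the Hellinger balls around it is at least polynomial in their radius. No weaker condition on these masses suffices.
\end{abstract}

\section{Introduction}
The aim of this paper is to find out by how much Bayes' rule can magnify an error in the model. The question comes from Birg\'e (2015) who, following Le Cam (1973), studied Bayes estimators under assumptions on the covering numbers and the prior probabilities of Hellinger balls.

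We keep his framework. The sample $\X=(X_1,\ldots,X_n)$ is i.i.d.\ with an unknown distribution $P$. The model is a family $\{P_t=f_t\cdot\mu,\ t\in S\}$ of distinct probabilities with jointly measurable densities. The set $S$ carries the Hellinger distance, given by $h^2(t,u)=h^2(P_t,P_u)=\frac12\int(\sqrt{f_t}-\sqrt{f_u})^2d\mu$, and a Borel prior $\nu$. The posterior distribution is
\[
\post(F)=\post(F|\X)=\frac{\int_F\prod_{i=1}^nf_t(X_i)\,d\nu(t)}{\int_S\prod_{i=1}^nf_t(X_i)\,d\nu(t)}.
\]
Theorem~3 of Birg\'e (2015) bounds the Hellinger risk of Bayes estimators by a variance term plus a multiple of
\begin{equation}\label{average}
\frac1{\nu(B)}\int_BK(P,P_t)\,d\nu(t),
\end{equation}
where $K$ is the Kullback-Leibler divergence and $B$ a small ball around some $s\in S$. One would prefer the single number $K(P,P_s)$. This is the bias term of the maximum likelihood estimator under bracketing conditions, and it then comes with a universal constant (Massart, 2007, Chapter~7). The two quantities can be very different: for the translates of a uniform distribution and a continuous prior, (\ref{average}) is infinite even when $P=P_s$. Can (\ref{average}) be replaced by $K(P,P_s)$, and with which constant?

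The answer has three parts. The replacement is possible, but the best constant is $1+d/2$, where $d$ is the dimension (Sections~\ref{T} and~\ref{A}). A constant larger than $1+b/2$ is only needed when $s$ lies in a set of codimension at least $b$ (Section~\ref{B}). If $P$ is fixed and $n$ tends to infinity, the magnification disappears, and we can say exactly for which priors this is guaranteed (Section~\ref{C}).

The study of misspecified posteriors goes back to Berk (1966). Rates and oracle inequalities were obtained by Kleijn and van der Vaart (2006), Zhang (2006) and, for fractional posteriors, Bhattacharya, Pati and Yang (2019). Large deviations were studied by Ganesh and O'Connell (1999) on finite sample spaces and by Shalizi (2009) under misspecification. All these results use prior mass on a set of parameters at which $K(P,P_t)$ is finite and close to the target value, and that set may be negligible here. Le Cam (1973), Kleijn and Zhao (2019) and Kleijn (2021) do without such a condition when $P$ belongs to the model, and Theorem~2 of Birg\'e (2015) does so when $h(P,P_s)$ is a small multiple of $n^{-1/2}$. Baraud and Birg\'e (2020) obtain a Hellinger bias term with a universal constant, but for a substitute for the posterior. We are not aware of an earlier bound of the present type for the posterior itself, nor of an earlier lower bound in which the dimension multiplies the bias.

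\paragraph{Some notations}
We write $\B(t,r)$ for closed balls in $(S,h)$, $|\cdot|$ for the Euclidean norm and $x_+=x\vee0$. The symbols $\E$ and $\E_t$ refer to observations drawn from $P$ and $P_t$. Constants $C$ may change from line to line. For $P=g\cdot\mu$, $Q=q\cdot\mu$ and $0<\alpha\le1/2$ we use the loss
\[
\ell_\alpha(P,Q)=\frac1\alpha\left(1-\int g^{1-\alpha}q^\alpha\,d\mu\right)\in[0,1/\alpha].
\]
It is convex in $Q$, equals $2h^2(P,Q)$ for $\alpha=1/2$ and increases to $K(P,Q)$ as $\alpha$ decreases to $0$. By H\"older's Inequality,
\begin{equation}\label{holder}
|\ell_\alpha(P,Q)-\ell_\alpha(P,Q')|\le\alpha^{-1}\|q-q'\|_1^\alpha\le\alpha^{-1}[3h(Q,Q')]^\alpha.
\end{equation}
The risk of the posterior is
\[
\Rk_\alpha=\E\int_S\ell_\alpha(P,P_t)\,d\post(t).
\]
It controls the usual Bayes estimators. The posterior mean $\widehat P=\int P_t\,d\post(t)$ satisfies $\E[\ell_\alpha(P,\widehat P)]\le\Rk_\alpha$ by convexity. A minimizer $\widetilde s$ of $u\mapsto\int h^2(u,t)\,d\post(t)$ satisfies $2\E[h^2(P,P_{\widetilde s})]\le9\Rk_{1/2}$ by the triangle inequality.

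\section{A toy example}\label{T}
The mechanism can be seen on the sample space $\{0,1,\ldots,d,\star\}$. Let $\nu$ be uniform on $S=\{t\in\mathbb R_+^d,\ |t|\le1/2\}$ and let $s=0$. Given $0<\eta\le\zeta$ and $R>\eta$ with $R+2\zeta\le1/2$, put
\[
\varphi(x)=(\eta-x)_++\min\{(x-R)_+,\zeta\}
\]
and define $P_t(j)=t_j^2$ for $1\le j\le d$,
\[
P_t(\star)=(1-|t|^2)\varphi^2(|t|),\qquad P_t(0)=(1-|t|^2)\left(1-\varphi^2(|t|)\right).
\]
The function $\varphi$ is $1$-Lipschitz and bounded by $1/4$, so that, whatever $d,\eta,\zeta$ and $R$,
\begin{equation}\label{bilip}
|t-u|/2\le h(t,u)\le2|t-u|.
\end{equation}
Let $P(\star)=\beta/n=1-P(0)$. With probability at least $1-e^{-\beta}$, the number $N$ of stars in the sample is positive. The likelihood is then at most $\eta^{2N}$ for $|t|<\eta$ and vanishes for $\eta\le|t|\le R$. On the shell $R+\zeta\le|t|\le R+2\zeta$, whose prior mass is at least $2^d\zeta R^{d-1}$, we have $\varphi=\zeta$. The posterior odds of $\{|t|\ge R\}$ are therefore at least
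\[
\zeta^3R^{d-1}\eta^{-d-2}\left(1-(R+2\zeta)^2\right)^n\left(1-\zeta^2\right)^n.
\]
Set $(\eta,\zeta,R)=(\eta_0,\zeta_0,R_0)/\sqrt n$ and let $n\to\infty$. This bound tends to
\[
\Omega=\zeta_0^3R_0^{d-1}\eta_0^{-d-2}\exp\left[-(R_0+2\zeta_0)^2-\zeta_0^2\right],
\]
while $nK(P,P_s)\to\beta\log(\beta/\eta_0^2)-\beta+\eta_0^2$. Since $2h^2(P,\widehat P)\ge\widehat P(\{1,\ldots,d\})$,
\begin{equation}\label{toy}
\liminf_{n\to\infty}\,2n\E[h^2(P,\widehat P)]\ge(1-e^{-\beta})R_0^2\,\frac{\Omega}{1+\Omega}.
\end{equation}

Fix $\eps\in(0,1)$. First take $\zeta_0=1$ and $R_0^2=(1-\eps)(d+2)\log(1/\eta_0)$, and let $\eta_0\to0$. Then $\Omega\to\infty$, $R_0\to\infty$, and the ratio of the right-hand side of (\ref{toy}) to $\lim nK(P,P_s)$ tends to
\[
(1-\eps)\left(1+\frac d2\right)\frac{1-e^{-\beta}}\beta,
\]
which is close to $1+d/2$ for small $\eps$ and $\beta$. Next take $\eta_0=\zeta_0=\sqrt\beta$, so that $P=P_s$, and $R_0^2=(1-\eps)(d/2)\log d$. Then $\Omega\to\infty$ as $d\to\infty$, however large $\beta$ is. We have proved the following.

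\begin{proposition}\label{P-toy}
(i) Let $d\ge1$, $c<1+d/2$ and $C>0$. For $n$ large enough, one of these examples satisfies $2\E[h^2(P,\widehat P)]>cK(P,P_s)+C/n$.

(ii) Let $c<1/2$. For $d$ large enough and then $n$ large enough, one of them satisfies $P=P_s$ and $2\E[h^2(P,\widehat P)]>c(d\log d)/n$.
\end{proposition}

The effect in (i) does not depend on rare events. With $\beta=1$, the loss is nearly $(1+d/2)K(P,P_s)$ or more with probability at least $1-e^{-1}$. One observation shrinks the plausible neighbourhood of $s$ to radius $\eta$. Producing this observation costs about $2\log(1/\eta_0)$ in divergence, but it removes $d\log(1/\eta_0)$ from the logarithm of the volume of that neighbourhood. We shall now show that nothing worse can happen.

\section{The risk of the posterior distribution}\label{A}
In this section $s$ is a point of $S$ with $K=K(P,P_s)<+\infty$. We set
\[
p=\frac{dP}{dP_s},\qquad M_n=1\vee\max_{i\le n}p(X_i),\qquad L_t=\prod_{i=1}^n\frac{f_t}{f_s}(X_i).
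\]

\subsection{Our assumption}
\begin{assumption}\label{A-dim}
There exist $d\ge1$ and $A\ge2$ such that, for all $r>0$ and $x\ge1$, the ball $\B(s,xr)$ can be covered by at most $(Ax)^d$ balls of radius $r$ and
\[
\nu(\B(s,xr))\le(Ax)^d\,\nu(\B(s,r)).
\]
\end{assumption}
By iteration, Assumptions~1 and~2 of Birg\'e (2015) with bounded functions $D$ and $\beta$ imply this one for some $A$ and $d$. If $\nu$ is uniform on a convex body of $\mathbb R^k$ and $h(t,u)$ is of order $|t-u|^\gamma$ with $0<\gamma\le1$, it holds at every point with $d=k/\gamma$. By (\ref{bilip}), the toy example satisfies it with $A=9$.

\subsection{A basic bound for the marginal likelihood}
The usual lower bound for $\int L_t\,d\nu(t)$ comes from Jensen's Inequality and leads to (\ref{average}). The following substitute is proved in Section~\ref{P1}. It says that the likelihood is stable on Hellinger balls of radius about $(nM_n)^{-1/2}$.

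\begin{proposition}\label{P-den}
Let $nr^2\le1$ and let $\lambda$ be any probability on $\B(s,r)$. There is a random variable $\Lambda\ge0$ such that $\E[\Lambda/M_n]\le90nr^2$ and
\[
\int L_t\,d\lambda(t)\ge\frac14\exp\left[-\sqrt{1+nK}\right]\qquad\mbox{when }\Lambda\le1/8.
\]
\end{proposition}
Letting $r\to0$, we see in particular that the posterior is almost surely well defined whenever $s$ belongs to the support of $\nu$.

\subsection{The main inequality}
\begin{theorem}\label{T-main}
Under Assumption~\ref{A-dim}, for all $n\ge1$ and $\alpha,\eps\in(0,1/2]$,
\begin{equation}\label{main}
\Rk_\alpha\le(1+\eps)\left[K(P,P_s)+\frac d{2n}\Big(\E[\log M_n]+\log d\Big)\right]+\frac{Cd\log A}{\alpha^2\eps n},
\end{equation}
where $C$ is a universal constant.
\end{theorem}
The proof is given in Section~\ref{P3}. Since $x(\log x-1)_+\le x\log x-x+1$,
\begin{equation}\label{tail}
\E[(\log p(X_1)-1)_+]\le K,\qquad\mbox{hence}\qquad\E[\log M_n]\le1+nK.
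\end{equation}
\begin{corollary}\label{C-main}
Under the same conditions,
\[
\Rk_\alpha\le(1+\eps)\left[\left(1+\frac d2\right)K(P,P_s)+\frac{d\log d}{2n}\right]+\frac{Cd\log A}{\alpha^2\eps n}.
\]
\end{corollary}

\paragraph{Interpretation}
If Assumption~\ref{A-dim} holds at every point with the same $A$ and $d$, the bias term in the corollary can be taken to be $(1+d/2)\inf_tK(P,P_t)$. Since $\Rk_\alpha\ge2\E[h^2(P,\widehat P)]$, Proposition~\ref{P-toy} shows that both constants inside its brackets are optimal, for every $\alpha$. Consequently none of the three coefficients inside the brackets of (\ref{main}) can be lowered while keeping the other two.

Inequality (\ref{main}) also identifies the cause of the magnification, which is the single largest value of $dP/dP_s$ on the sample. If $dP/dP_s\le M$, the additional term is at most $(d\log M)/(2n)$, and the bias has leading constant $1+\eps$ for a loss that tends to $K$ as $\alpha\to0$. No condition on the ratios $f_t/f_s$ is involved.

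\section{The case of a ``typical'' point}\label{B}
The toy example was built around one particular point. We now fix a model and ask how many of its points can behave in this way. The assumption must then concern all of $S$.

\begin{assumption}\label{A-mass}
There exist $d\ge1$ and $A\ge2$ such that $\nu(\B(t,r))\ge(r/A)^d$ for all $t\in S$ and $0<r\le1$.
\end{assumption}
Define the {\em magnification} $c(s)$ at $s\in S$ as the infimum of the numbers $c\ge1$ with the following property: for each $\alpha\in(0,1/2]$ there is a constant $C$ such that
\begin{equation}\label{defc}
\Rk_\alpha\le cK(P,P_s)+C\,\frac{\log n}n\quad\mbox{for all $n\ge2$ and all $P$ with }K(P,P_s)<+\infty.
\end{equation}
Here $C$ may depend on $s$, $c$, $\alpha$, the model and the prior, but not on $P$ or $n$. Let $\mathcal H^a$ be the $a$-dimensional Hausdorff measure on $(S,h)$, so that $\mathcal H^0$ is the counting measure.

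\begin{theorem}\label{T-dim}
(i) Under Assumption~\ref{A-mass}, $c(s)=1$ for $\nu$-almost all $s$ and
\[
\mathcal H^{d-b}\left(\{s\in S\,|\,c(s)>1+b/2\}\right)=0\qquad\mbox{for all }b\in[0,d].
\]
(ii) For all integers $1\le b\le d$ there is a model indexed by $[0,1]^d$, with a Hellinger distance bounded above and below by multiples of the Euclidean one, such that, for the uniform prior, $c(s)\ge1+b/2$ on a whole face of dimension $d-b$.
\end{theorem}
The proof is given in Sections~\ref{P4} and~\ref{P6}. By (i), the set $\{c\ge1+b/2\}$ has dimension at most $d-b$, and by (ii) this value is attained for integer $b$ and $d$. The case $b=d$ shows that the factor $1+d/2$ also occurs in a model that does not depend on $n$. In contrast with Theorem~\ref{T-main}, the remainder in (\ref{defc}) contains a logarithm and is not uniform in $s$. In particular one cannot take the infimum of (\ref{defc}) over the typical points.

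\section{Convergence to the Kullback-Leibler projection}\label{C}
Let $P$ now be fixed. Then $\E[\log M_n]=o(n)$, because $(\log p(X_1))_+$ is integrable, and the dimension disappears from the limit of (\ref{main}). This suggests a version of Berk's theorem without any continuity or domination of the likelihood.

Say that $\nu$ is {\em polynomial at $t$} if $\nu(\B(t,r))\ge r^{d(t)}$ for some finite $d(t)$ and all small $r$. By (\ref{holder}), $t\mapsto K(P,P_t)$ is a supremum of continuous functions. It therefore attains its infimum $K(P,F)$ on any nonempty compact set $F$. We use the same notation for the infimum over other sets.

\begin{theorem}\label{T-Berk}
Let $(S,h)$ be compact and $K(P,S)<+\infty$. If $\nu$ is polynomial at one minimizer of $K(P,P_t)$, then, almost surely,
\[
\limsup_{n\to\infty}\frac1n\log\post(F|\X)\le K(P,S)-K(P,F)\qquad\mbox{for all closed }F\subset S.
\]
In particular, the posterior mass outside any neighbourhood of the set of minimizers tends to zero exponentially fast. If $\nu$ is polynomial at every point, then also, almost surely,
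\[
\liminf_{n\to\infty}\frac1n\log\post(O|\X)\ge K(P,S)-K(P,O)\qquad\mbox{for all open }O\subset S.
\]
\end{theorem}
This large deviation principle involves true infima, whereas that of Shalizi (2009) involves $\nu$-essential ones. To see the difference, let the model consist of the uniform distributions on $[t,t+1]$ and the normal distributions $\mathcal N(t,1)$, $|t|\le1$. Give each family weight $1/2$ and a uniform prior, and let $P$ have density $6x(1-x)$ on $[0,1]$. Almost all the uniform distributions are at infinite divergence from $P$, so the essential infimum comes from the normal family. The posterior nevertheless converges to the uniform distribution on $[0,1]$.

Ramamoorthi, Sriram and Martin (2015) showed by examples that it is not enough for the minimizer to belong to the support of the prior. The next result shows that polynomial mass is the exact requirement, for every given metric space and prior.

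\begin{theorem}\label{T-conv}
Consider any model and any prior which is not polynomial at some point $s$. There exist a model $\{P'_t,\ t\in S\}$ with
\[
h(t,u)/\sqrt2\le h(P'_t,P'_u)\le h(t,u)\qquad\mbox{for all }t,u\in S,
\]
a distribution $P$ and $R>0$ with the following properties. The function $K(P,P'_t)$ is finite at $s$ and has its unique minimum there, but in the new model $\post(\B(s,R)|\X)$ tends to $0$ in probability along a subsequence of sample sizes.
\end{theorem}
These two theorems are proved in Sections~\ref{P5} and~\ref{P6}.

\section{Proofs}
\subsection{Proof of Proposition~\ref{P-den}}\label{P1}
Let $y_t=\sqrt{f_t/f_s}-1$. For $t\in\B(s,r)$ we have $|\int y_t\,dP_s|\le r^2$ and $\int y_t^2\,dP_s\le2r^2$. Put
\[
\Lambda=\int\Lambda_t\,d\lambda(t),\qquad\Lambda_t=\sum_{i=1}^ny_t^2(X_i)+\frac1{1+nK}\left(\sum_{i=1}^ny_t(X_i)\right)^2.
\]
If $\Lambda\le1/8$, then $\Lambda_t\le1/4$ on a set of $\lambda$-measure at least $1/2$. On this set all the $|y_t(X_i)|$ are at most $1/2$, and $\log(1+y)\ge y-y^2$ gives $\log L_t\ge-\sqrt{1+nK}-1/2$. The lower bound on the integral follows.

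It remains to bound $\E[\Lambda_t/M_n]$, and we drop the index $t$ from $y_t$. First,
\[
\E\left[M_n^{-1}\sum_iy^2(X_i)\right]\le n\int\frac{y^2}p\,dP\le2nr^2.
\]
Write $\sum_iy(X_i)=U+V$, where $U$ collects the terms with $p(X_i)\le4$. We shall use
\[
\int(\sqrt p-1)^2dP_s=2h^2(P,P_s)\le K.
\]
The variance of $U$ is at most $8nr^2$. Since $|p\one_{p\le4}-1|\le3|\sqrt p-1|$, the Cauchy-Schwarz Inequality gives
\[
|\E[U]|\le n\left|\int y\,dP_s\right|+n\left|\int y\,(p\one_{p\le4}-1)\,dP_s\right|\le nr^2+3nr\sqrt{2K}.
\]
As $nr^2\le1$, we get $\E[U^2]\le nr^2(10+36nK)$. Next, $p\le4(\sqrt p-1)^2$ for $p>4$, so that $P(p>4)\le4K$. By the Cauchy-Schwarz Inequality again,
\[
\frac{V^2}{M_n}\le\sum_i\frac{y^2}p(X_i)\Big(1+\sum_{j\ne i}\one_{p(X_j)>4}\Big),
\]
and the right-hand side has expectation at most $2nr^2(1+4nK)$ by independence. Since $M_n\ge1$, it follows that $\E[(U+V)^2/M_n]\le88nr^2(1+nK)$, hence $\E[\Lambda_t/M_n]\le90nr^2$.\cqfd

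\subsection{Two preliminary results}
For $P=g\cdot\mu$ and a Borel set $F\subset S$, let
\[
Z(F)=\int_F\prod_{i=1}^n\frac{f_t}g(X_i)\,d\nu(t),
\]
and let $\ell_\alpha(F)$ be the infimum of $\ell_\alpha(P,Q)$ over the mixtures $Q$ of the $P_t$, $t\in F$. If $K(P,P_s)<+\infty$, then
\begin{equation}\label{ZL}
-\log Z(F)=\sum_{i=1}^n\log p(X_i)-\log\int_FL_t\,d\nu(t).
\end{equation}
Hellinger balls are convex. Hence, if $F$ lies in a ball of radius $r$, any two of these mixtures are within distance $2r$.

The first lemma is classical; see Le Cam (1986, Chapter~16) and Kleijn and van der Vaart (2006). We recall the argument, in the sequential form of Walker (2004).

\begin{lemma}\label{L-num}
We have $\E[Z^\alpha(F)]\le\nu^\alpha(F)\exp[-\alpha n\ell_\alpha(F)]$. If $(F_k)$ is a countable Borel partition of $S$ and $0\le\eps<1$, then, on the event $Z(S)>0$,
\[
(1-\eps)n\sum_k\post(F_k)\ell_\alpha(F_k)\le-\log Z(S)+\alpha^{-1}\log T,
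\]
where $T\ge0$ satisfies $\E[T]\le\sum_k\nu^\alpha(F_k)\exp[-\eps\alpha n\ell_\alpha(F_k)]$.
\end{lemma}
{\em Proof:} Adding the observation $X_i$ multiplies $Z(F)$, if it is not yet zero, by $(q/g)(X_i)$, where $q$ is the density of a mixture over $F$ that depends only on the earlier observations. The conditional expectation of $(q/g)^\alpha(X_i)$ is at most $1-\alpha\ell_\alpha(F)$, which gives the first claim. For the second, let $a_k=(1-\eps)\alpha n\ell_\alpha(F_k)$ and $T=\sum_kZ^\alpha(F_k)e^{a_k}$. By Jensen's Inequality and $\post(F_k)\le\post^\alpha(F_k)$,
\[
\sum_k\post(F_k)a_k\le\log\sum_k\post^\alpha(F_k)e^{a_k}=\log T-\alpha\log Z(S).
\]
The bound on $\E[T]$ follows from the first claim.\cqfd
\medskip

Using (\ref{holder}) in Theorem~\ref{T-main} would cost a factor $\log n$. The next lemma avoids this.

\begin{lemma}\label{L-cont}
For $\alpha,\eps\in(0,1/2]$ and $\Gamma=(4/\eps)^{2/\alpha}$,
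\[
\ell_\alpha(P,Q)\le(1+\eps)^2\ell_\alpha(P,Q')+\Gamma h^2(Q,Q').
\]
\end{lemma}
{\em Proof:} With $\psi(u)=1-\alpha+\alpha u^2-u^{2\alpha}$,
\[
\alpha\ell_\alpha(P,Q)=\int_{g>0}g\,\psi\big(\sqrt{q/g}\big)\,d\mu+\alpha\int_{g=0}q\,d\mu.
\]
The function $\psi$ is convex and $\psi(1)=\psi'(1)=0$. Let $u_0=(\eps/4)^{1/(2\alpha)}$. Then $\psi(u_0)\ge1-\alpha-\eps/4\ge\psi(0)/(1+\eps)$, so that
\[
\psi(u\vee u_0)\le\psi(u)\le(1+\eps)\psi(u\vee u_0)\qquad\mbox{for all }u\ge0.
\]
On $[u_0,+\infty)$ we have $\psi''\le4\alpha u_0^{-2}$. Integrating $(\psi'^2)'=2\psi'\psi''$ from $1$ gives $\psi'^2\le8\alpha u_0^{-2}\psi$, so $\sqrt\psi$ is Lipschitz there with constant $\sqrt{2\alpha}/u_0$. The inequality $(a+b)^2\le(1+\eps)a^2+(1+\eps^{-1})b^2$ now yields
\[
\psi(u)\le(1+\eps)^2\psi(v)+5\alpha\eps^{-1}u_0^{-2}(u-v)^2\qquad\mbox{for all }u,v\ge0,
\]
and the same bound for the function $\alpha u^2$ in place of $\psi$. We integrate and use $10\eps^{-1}u_0^{-2}\le\Gamma$.\cqfd

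\subsection{Proof of Theorem~\ref{T-main}}\label{P3}
Let $\tau^2=K+d/n$, so that $h(P,P_s)\le\tau$ and $n\tau^2\ge d$, and let $v=\nu(\B(s,\tau))$.

We begin with the denominator. For $j\ge0$ let $r_j=2^{-j}/\sqrt n$, and let $\Lambda^{(j)}$ be given by Proposition~\ref{P-den} for $\nu$ conditioned on $\B(s,r_j)$. The variable $\Xi=\sum_j4^{(1-\eps)j}\Lambda^{(j)}/M_n$ has expectation at most $90/(1-4^{-\eps})\le90/\eps$. The first index $J$ with $\Lambda^{(J)}\le1/8$ is therefore almost surely finite. Considering the term of index $J-1$ when $J\ge1$, we get $4^{(1-\eps)J}\le32M_n(1+\Xi)$ in all cases. Thus
\[
(1-\eps)\E[J]\log4\le\E[\log M_n]+\log(3000/\eps).
\]
By Proposition~\ref{P-den} and Assumption~\ref{A-dim},
\[
\int_SL_t\,d\nu(t)\ge\frac14e^{-\sqrt{1+nK}}\,\nu(\B(s,r_J))\ge\frac v4e^{-\sqrt{1+nK}}\left(A2^J\tau\sqrt n\right)^{-d}.
\]
We insert this in (\ref{ZL}) and use the bounds $\sqrt{1+nK}\le\eps nK+1/\eps$ and $d\log(n\tau^2)\le d\log(d/\eps)+\eps nK$. This gives
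\begin{equation}\label{den}
\E\left[\log\frac v{Z(S)}\right]\le(1+2\eps)\left[nK+\frac d2\big(\E[\log M_n]+\log d\big)\right]+\frac{Cd\log A}\eps.
\end{equation}

We turn to the numerator. Let $S_0=\B(s,\tau)$, $S_j=\B(s,2^j\tau)\setminus\B(s,2^{j-1}\tau)$ for $j\ge1$, and $\delta=\frac12\sqrt{\eps/\Gamma}\le1/2$. Partition each $S_j$ into at most $(A2^j/\delta)^d$ Borel cells contained in balls of radius $\delta\tau$. For any such cell $F$, Lemma~\ref{L-cont} gives
\begin{equation}\label{cell}
\ell_\alpha(P,P_t)\le(1+\eps)^2\ell_\alpha(F)+\eps\tau^2\qquad\mbox{for }t\in F.
\end{equation}
If $F\subset S_j$ with $j\ge3$, every mixture over $F$ is at distance at least $(2^{j-1}-2)\tau\ge2^{j-2}\tau$ from $P$. Since $\ell_\alpha\ge2h^2$, we have $n\ell_\alpha(F)\ge d(4^j/8-2)$, and this is trivially true for $j\le2$. Moreover $\nu(F)\le(A2^j)^dv$. The variable $T$ of Lemma~\ref{L-num} therefore satisfies
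\[
\E[T]\le v^\alpha\sum_{j\ge0}\left(\frac{A^24^j}\delta\exp\left[1-\frac{\eps\alpha4^j}8\right]\right)^d\le v^\alpha\left(\frac{CA^2}{\delta\eps\alpha}\right)^d,
\]
where we used $\sum x_j^d\le(\sum x_j)^d$. Since $\log(1/(\delta\alpha))\le C\alpha^{-1}\log(1/\eps)$, Lemma~\ref{L-num} and Jensen's Inequality lead to
\[
(1-\eps)n\,\E\sum_F\post(F)\ell_\alpha(F)\le\E\left[\log\frac v{Z(S)}\right]+\frac{Cd\log A}{\alpha^2\eps}.
\]
Together with (\ref{den}) and (\ref{cell}), this proves (\ref{main}) with $1+C\eps$ in place of $1+\eps$. It remains to divide $\eps$ by a universal constant.\cqfd

\subsection{Proof of Theorem~\ref{T-dim}(i)}\label{P4}
The idea is to update the prior first with the few observations at which $p$ is very large, and then with the others. Only the first update can cause a magnification, and its effect is controlled by one integrable function on $S$ that does not depend on $P$. In this proof, constants may depend on everything except $P$, the sample sizes and the resolution $N$ introduced below.

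\paragraph{The exceptional set}
For each integer $N\ge2$, a $(1/N)$-separated subset of $S$ has at most $(2AN)^d$ points by Assumption~\ref{A-mass}. We can thus fix a Borel partition $\mathcal F_N$ of $S$ into at most $(2AN)^d$ cells contained in balls of radius $1/N$. Let $F_N(t)$ be the cell containing $t$ and
\[
w_{N,k}(t)=\E_t\left[1/\post(F_N(t)|X_1,\ldots,X_k)\right],\qquad0\le k\le N.
\]
Here $1/\post(F|\cdot)$ means $m_S/m_F$, where $m_F=\int_F\prod_{i\le k}f_t(x_i)\,d\nu(t)$, and it is $+\infty$ where $m_F=0$. By Fubini's Theorem,
\[
\int w_{N,k}\,d\nu=\sum_{F\in\mathcal F_N}\int_{m_F>0}m_S\,d\mu^{\otimes k}\le(2AN)^d.
\]
Hence $w=\sum_{N\ge2}\sum_{k=0}^NN^{-d-3}w_{N,k}$ is $\nu$-integrable. Let $\sigma=w\cdot\nu$ and
\[
E_b=\Big\{s\in S\,\Big|\,\sup_{0<r\le1}r^{b-d}\sigma(\B(s,r))=+\infty\Big\}.
\]
The set $E_d$ is empty. For $b<d$, a standard covering argument shows that $\mathcal H^{d-b}(E_b)=0$. Indeed, given $x>0$, each point of $E_b$ is the centre of a ball of some radius $r$ and of $\sigma$-measure at least $xr^{d-b}$. By the basic covering theorem (Heinonen, 2001, Theorem~1.2), a disjoint subfamily of these balls, with radii $r_i$, covers $E_b$ after dilation by $5$. It satisfies $\sum_ir_i^{d-b}\le\sigma(S)/x$, and we let $x\to\infty$.

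We shall prove that $c(s)\le1+b/2$ for $s\notin E_b$. Fix such an $s$, a number $c>1+b/2$ and $\alpha\in(0,1/2]$.

\paragraph{The first update}
For $k\le N$ let $V=1/\post(\B(s,3/N)|X_1,\ldots,X_k)$. Let $B=\B(s,r)$ with $r\le1/N$. For $t\in B$ we have $F_N(t)\subset\B(s,3/N)$, hence $\E_t[V]\le N^{d+3}w(t)$. Under the mixture $P_B=\nu(B)^{-1}\int_BP_t^{\otimes k}\,d\nu(t)$, the expectation of $V$ is therefore at most
\[
N^{d+3}\sigma(B)/\nu(B)\le CN^{d+3}r^{-b}.
\]
We pass from $P_B$ to $P_s^{\otimes k}$ by the Hellinger distance, and then to an arbitrary distribution by the Kullback-Leibler divergence. These two transfers are used separately in Theorems~2 and~3 of Birg\'e (2015). By convexity, $h^2(P_s^{\otimes k},P_B)\le kr^2$. Any two probabilities satisfy $Q(E)\le2Q'(E)+4h^2(Q,Q')$ for all events $E$. For $x\ge1$, the choice $r=x^{-1/(2+b)}/N$ thus gives
\[
\PP_s[V>x]\le CN^{d+3}r^{-b}x^{-1}+4Nr^2\le CN^{2d+3}x^{-2/(2+b)}.
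\]
Since $c>1+b/2$, it follows that
\begin{equation}\label{moment}
\E_s[V^{1/c}]\le CN^{2d+3}.
\end{equation}
The entropy inequality $\int\phi\,dQ\le K(Q,Q')+\log\int e^\phi dQ'$ now shows that, for any distribution $P''$,
\begin{equation}\label{heavy}
\int\log V\,d(P'')^{\otimes k}\le ckK(P'',P_s)+C\log N.
\end{equation}

\paragraph{The second update}
Let $M\ge1$ and $N\ge3nM+n^{1/\alpha}$. Consider $l\le n$ observations from a distribution $P'$ with $p'=dP'/dP_s\le2M$, and put $K'=K(P',P_s)$. We claim that, for any prior $\nu'$ with $\nu'(\B(s,3/N))>0$, the corresponding posterior $\post'$ (defined arbitrarily where its denominator vanishes) satisfies
\begin{equation}\label{light}
l\,\E\int\ell_\alpha(P',P_t)\,d\post'(t)\le clK'-\log\nu'(\B(s,3/N))+C\log N,
\end{equation}
with $C$ independent of $\nu'$, $P'$ and $M$.

We may assume that $l\ge1$. Apply Proposition~\ref{P-den} to $\nu'$ conditioned on $\B(s,r)$ with $r=3/N$. Since $lr^2\le1/(nM)$ and $M_l\le2M$, the event $\Lambda>1/8$ has probability at most $1440/n$. As $\ell_\alpha\le1/\alpha$, this event contributes at most $C$ to the left-hand side of (\ref{light}). On its complement we use (\ref{ZL}) and Lemma~\ref{L-num} with $\eps=0$ and the partition $\mathcal F_N$. By (\ref{holder}), $\ell_\alpha(P',P_t)\le\ell_\alpha(F_N(t))+C/n$, so that $l\int\ell_\alpha(P',P_t)\,d\post'(t)$ is at most
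\[
\Big(\sum_{i=1}^l\log p'(X_i)\Big)_++\sqrt{1+lK'}-\log\nu'(\B(s,3/N))+\alpha^{-1}\log(1+T)+C,
\]
where $\E[T]\le(2AN)^d$. The first term has expectation at most $lK'+1$, because $x\log x\ge-1$. Finally $\sqrt{1+lK'}\le(c-1)lK'+C$, which proves (\ref{light}).

\paragraph{Conclusion}
Let $K=K(P,P_s)$. We may assume that $K\le1/\alpha$, since otherwise $\Rk_\alpha\le K$. Fix $\gamma\ge3/\alpha$ and set
\[
M=en^\gamma,\qquad N=\lceil3nM+n^{1/\alpha}\rceil,\qquad\theta=P(p>M).
\]
Then $\log N\le C\log n$ and, by (\ref{tail}), $\theta\le K/(\gamma\log n)\le1/2$. Let $P'$ and $P''$ be $P$ conditioned on $\{p\le M\}$ and on $\{p>M\}$, and let $K'$ and $K''$ be their divergences from $P_s$. The terms involving $P''$ are absent if $\theta=0$. We have
\begin{align*}
(1-\theta)K'+\theta K''&=K-\theta\log\theta-(1-\theta)\log(1-\theta)\le K+\theta\log(e/\theta)\\
&\le K+\theta\log n+1/n\le(1+1/\gamma)K+1/n.
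\end{align*}
Let $I=\{i\,|\,p(X_i)>M\}$ and let $k$ be its cardinality, which has mean $n\theta$. Given $I$, the observations in $I$ and those outside $I$ form independent samples from $P''$ and $P'$. We apply (\ref{light}) conditionally, with $l=n-k$ and $\nu'=\post(\cdot|X_i,\,i\in I)$, and then (\ref{heavy}). This gives
\[
\E\left[(n-k)\int\ell_\alpha(P',P_t)\,d\post(t)\right]\le cn\left[(1-\theta)K'+\theta K''\right]+C\log n.
\]
Since $P\ge(1-\theta)P'$, we have $\ell_\alpha(P,P_t)\le\ell_\alpha(P',P_t)+\theta/\alpha$, hence
\[
n\ell_\alpha(P,P_t)\le(n-k)\ell_\alpha(P',P_t)+(k+n\theta)/\alpha.
\]
As $2\theta\le3K/\gamma$, we obtain
\[
\Rk_\alpha\le\left[c\left(1+\frac1\gamma\right)+\frac3{\alpha\gamma}\right]K+C\,\frac{\log n}n.
\]
For each $\alpha$, the number $\gamma$ may be taken as large as we wish. Thus $c(s)\le c$, and so $c(s)\le1+b/2$.

If $w(s)<+\infty$, which holds $\nu$-almost everywhere, then $\E_s[V]\le N^{d+3}w(s)$. Hence (\ref{moment}) holds for every $c>1$ and the same argument gives $c(s)=1$.\cqfd

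\subsection{Proof of Theorem~\ref{T-Berk}}\label{P5}
Fix a countable base of open sets of $S$. By Lemma~\ref{L-num}, Markov's Inequality and the Borel-Cantelli Lemma, almost surely
\[
\limsup_{n\to\infty}n^{-1}\log Z(O)\le-\ell_\alpha(O)
\]
for all $O$ in the base and all rational $\alpha\in(0,1/2]$. Let $F$ be closed and $a<K(P,F)$. For $t\in F$, choose a rational $\alpha$ with $\ell_\alpha(P,P_t)>a$ and then, by (\ref{holder}), a basic neighbourhood $O$ of $t$ with $\ell_\alpha(O)>a$. Finitely many of these neighbourhoods cover $F$. Hence, almost surely,
\begin{equation}\label{ldup}
\limsup_{n\to\infty}n^{-1}\log Z(F)\le-K(P,F)\qquad\mbox{for all closed }F.
\end{equation}

Now let $\nu$ be polynomial at $s$, with $K(P,P_s)<+\infty$, and let $\eps>0$. For large $n$, let $\Lambda^{(n)}$ be given by Proposition~\ref{P-den} for $\nu$ conditioned on $\B(s,e^{-\eps n})$. The series $\sum_ne^{\eps n}\Lambda^{(n)}/M_n$ has finite expectation. Moreover $n^{-1}\log M_n\to0$ almost surely, since $(\log p(X_1))_+$ is integrable. Therefore $\Lambda^{(n)}\to0$ almost surely. By (\ref{ZL}) and the law of large numbers,
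\[
\liminf_{n\to\infty}n^{-1}\log Z\left(\B(s,e^{-\eps n})\right)\ge-K(P,P_s)-\eps d(s).
\]
Letting $\eps\to0$ along a sequence, we get, almost surely,
\begin{equation}\label{ldlow}
\liminf_{n\to\infty}n^{-1}\log Z(O)\ge-K(P,P_s)\qquad\mbox{for all open }O\ni s.
\end{equation}
The first assertion follows from (\ref{ldup}) and from (\ref{ldlow}) with $O=S$ and $s$ a minimizer. For the second, apply (\ref{ldlow}) to a minimizing sequence in each basic set $O$ with $K(P,O)<+\infty$. This involves countably many points. Then use (\ref{ldup}) with $F=S$.\cqfd

\subsection{Proofs of Theorem~\ref{T-dim}(ii) and Theorem~\ref{T-conv}}\label{P6}
Both proofs attach infinitely many stars to a given model. Fix $R\in(0,1)$ and $k_0\ge2$ with $e^{-k_0}<R$. For $x\in[0,1]$ define a probability $Q_x$ on $\{0\}\cup\{k_0,k_0+1,\ldots\}$ by
\[
Q_x(k)=\frac1{4k^2}\left[(e^{-k}-x)_++(x-R)_+\right]^2\quad\mbox{for }k\ge k_0,
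\]
the remaining mass being put on $0$. The vector $(\sqrt{Q_x(k)})_{k\ge k_0}$ has Euclidean norm at most $1/2$ and is $(1/2)$-Lipschitz in $x$. It follows that $h(Q_x,Q_y)\le|x-y|/2$. Given a function $x(\cdot)$ from $S$ to $[0,1]$, let
\[
P'_t=\tfrac12P_t+\tfrac12Q_{x(t)}
\]
on the disjoint union of the two sample spaces. Then
\begin{equation}\label{newh}
\tfrac12h^2(t,u)\le h^2(P'_t,P'_u)\le\tfrac12h^2(t,u)+\tfrac18|x(t)-x(u)|^2.
\end{equation}
Observing the letter $k$ excludes all the $t$ with $e^{-k}\le x(t)\le R$.

\paragraph{Proof of Theorem~\ref{T-dim}(ii)}
Take $S=[0,1]^d$, $P_t=\mathcal N(t,I_d)$, $x(t)=\max_{i\le b}t_i$ and $R=1/2$. By (\ref{newh}), the Hellinger distance of the new model is of the order of the Euclidean one. Fix $s$ on the face $\{x=0\}$, let $G=\{x\ge1/2\}$ and put $K_*=\inf_{t\in G}K(P'_s,P'_t)$. On $G$, this divergence is at least $|s-t|^2/4\ge1/16$. It is infinite where $x=1/2$, and finite and continuous where $x>1/2$. Thus $0<K_*<+\infty$. Moreover, given $\eps>0$, there are $\delta>0$ and a set $G'\subset\{x\ge1/2+\delta\}$ of positive measure on which it is at most $K_*+\eps/2$.

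Let $\beta>0$ and, with $\delta_k$ the point mass at the letter $k$,
\[
k=\left\lceil\frac{n(K_*+2\eps)}{b+2}\right\rceil,\qquad P=\left(1-\frac\beta n\right)P'_s+\frac\beta n\,\delta_k.
\]
By convexity,
\[
K(P,P'_s)\le\frac\beta n\left[2k+\log(8k^2)\right]\longrightarrow\frac{2\beta(K_*+2\eps)}{b+2}.
\]
With a probability tending to $\beta e^{-\beta}$, exactly one observation is drawn from the component $\delta_k$. Condition on this event, and let $L_t$ be the likelihood ratio of $P'_t$ to $P'_s$ for the other $n-1$ observations, which are i.i.d.\ with distribution $P'_s$. Outside $G$, the quantity $P'_t(k)$ is at most $e^{-2k}$ and vanishes except on a set of prior mass $e^{-bk}$. By Markov's Inequality on $G^c$, and by Jensen's Inequality and the law of large numbers on $G'$, we have with a probability tending to one
\[
\int_{G^c}P'_t(k)L_t\,d\nu(t)\le ne^{-(b+2)k}\qquad\mbox{and}\qquad\int_{G'}P'_t(k)L_t\,d\nu(t)\ge\frac{\delta^2}{8k^2}e^{-n(K_*+\eps)}.
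\]
Hence $\post(G)\to1$ in conditional probability. Also $\ell_\alpha(P,Q)-\ell_\alpha(P'_s,Q)\to0$ uniformly in $Q$, by H\"older's Inequality. If (\ref{defc}) holds, letting $n\to\infty$ therefore gives
\[
\beta e^{-\beta}\min_{t\in G}\ell_\alpha(P'_s,P'_t)\le c\,\frac{2\beta(K_*+2\eps)}{b+2}.
\]
As $\alpha$ decreases to $0$, the continuous functions $t\mapsto\ell_\alpha(P'_s,P'_t)$ increase to $K(P'_s,P'_t)$ on the compact set $G$, so their minima tend to $K_*$. Letting $\alpha$, $\beta$ and $\eps$ tend to $0$, we get $c\ge1+b/2$.\cqfd

\paragraph{Proof of Theorem~\ref{T-conv}}
Take $x(t)=h(s,t)$, so that (\ref{newh}) gives the required comparison of distances. Since $\nu(\{s\})=0$, we can choose $R$ with $\nu(x\ge2R)>0$. Since $\nu$ is not polynomial at $s$, there are integers $k_0<k_1<k_2<\cdots$ with
\[
\nu\left(\B(s,e^{-k_i})\right)\le\exp[-8^ik_i]\qquad\mbox{for }i\ge1.
\]
Let $\pi$ be the probability with $\pi(k_i)$ proportional to $2^{-i}/k_i$, $i\ge1$. It has a finite mean, hence $K(\pi,Q_0)<+\infty$. Let $P=(1-\theta)Q_0+\theta\pi$ with $0<\theta<1$. Then
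\[
K(P,P'_t)=\log2+K(P,Q_{x(t)}).
\]
The last term is at most $\theta K(\pi,Q_0)$ for $t=s$, and it is infinite for $0<x(t)\le R$. For $x(t)\ge R$ it is at least $2\min_{R\le x\le1}h^2(P,Q_x)$, which has a positive limit as $\theta\to0$. We can therefore fix $\theta$ so small that $s$ is the unique minimizer.

Consider the sample sizes $n=4^ik_i$. Since $nP(k_i)\to\infty$, the letter $k_i$ is observed with a probability tending to one. The likelihoods, taken with respect to the counting measure, are at most one. On this event the numerator of $\post(\B(s,R))$ is thus at most $\exp[-8^ik_i]=\exp[-2^in]$. For $x(t)\ge2R$ we have $P'_t(k)\ge R^2/[8(1+k)^2]$ for every letter $k$. As $\log(1+X_1)$ is integrable, the law of large numbers shows that the denominator is at least $e^{-Cn}$ with a probability tending to one, for a constant $C$ independent of $i$. The ratio therefore tends to $0$ in probability.\cqfd

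\section*{References}
{\small\setlength{\parskip}{1mm}

BARAUD, Y. and BIRG\'E, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. {\it Ann. Statist.} {\bf48}, 3699-3720.

BERK, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. {\it Ann. Math. Statist.} {\bf37}, 51-58.

BHATTACHARYA, A., PATI, D. and YANG, Y. (2019). Bayesian fractional posteriors. {\it Ann. Statist.} {\bf47}, 39-66.

BIRG\'E, L. (2015). About the non-asymptotic behaviour of Bayes estimators. {\it J. Statist. Plann. Inference} {\bf166}, 67-77. ArXiv e-print 1402.3695.

GANESH, A. and O'CONNELL, N. (1999). An inverse of Sanov's theorem. {\it Statist. Probab. Lett.} {\bf42}, 201-206.

HEINONEN, J. (2001). {\it Lectures on Analysis on Metric Spaces}. Springer-Verlag, New York.

KLEIJN, B.J.K. (2021). Frequentist validity of Bayesian limits. {\it Ann. Statist.} {\bf49}, 182-202.

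KLEIJN, B.J.K. and van der VAART, A.W. (2006). Misspecification in infinite-dimensional Bayesian statistics. {\it Ann. Statist.} {\bf34}, 837-877.

KLEIJN, B.J.K. and ZHAO, Y.Y. (2019). Criteria for posterior consistency and convergence at a rate. {\it Electron. J. Stat.} {\bf13}, 4709-4742.

Le CAM, L.M. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf1}, 38-53.

Le CAM, L.M. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer-Verlag, New York.

MASSART, P. (2007). {\it Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics {\bf1896}. Springer-Verlag, Berlin.

RAMAMOORTHI, R.V., SRIRAM, K. and MARTIN, R. (2015). On posterior concentration in misspecified models. {\it Bayesian Anal.} {\bf10}, 759-789.

SHALIZI, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. {\it Electron. J. Stat.} {\bf3}, 1039-1074.

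WALKER, S. (2004). New approaches to Bayesian consistency. {\it Ann. Statist.} {\bf32}, 2028-2043.

ZHANG, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\it Ann. Statist.} {\bf34}, 2180-2210.

}
\end{document}
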